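# Additive Schwarz Methods with Subspace-wise Backtracking: The Optimal Cost of Unknown Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms, the cost of not knowing the best step sizes for the $N$ subspaces of an additive Schwarz method. We give a backtracking strategy that keeps one step size per subspace and applies to nonsmooth convex problems in Banach spaces with arbitrary local solvers. If some fixed vector of step sizes guarantees an accuracy in $M$ iterations by sufficient decrease, the strategy reaches that accuracy in $O(M+\sqrt{MN\log N})$ iterations. For $M\le N$, every method needs $\Omega(\sqrt{MN})$ oracle calls, even with exact local solvers. For smooth problems, a momentum variant converges at the rate $R^2(n^{-2}+Nn^{-3})$ up to logarithms, where $R$ is the initial distance to a solution in the norm given by the best step sizes. No first-order method can avoid the term $Nn^{-3}$. Both lower bounds hold for randomized methods.

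## 1. Introduction

We consider the composite problem

$$\min_{u\in V}\{E(u):=F(u)+G(u)\}\tag{1.1}$$

on a reflexive Banach space $V$. Here $F$ is convex and Fréchet differentiable, $G$ is proper, convex and lower semicontinuous, and $E$ is coercive. We write $u^*$ for a minimizer and $\zeta(u)=E(u)-E(u^*)$ for the energy error.

An additive Schwarz method solves $N$ local problems in parallel and adds up the corrections with a step size. The convergence theory [16, 19, 20] allows step sizes up to a constant $\tau_0$ that reflects the worst interaction among the subspaces. Park [18] replaced this constant by a backtracking search whose test compares the global energy decrease with the local ones. He bounded the error in terms of the accepted step sizes and showed that they are at least $\tau_0$. He also combined the search with the momentum scheme of [17], with numerical support but no convergence proof.

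A common step size is dictated by the most strongly coupled part of the decomposition, and it slows down all other parts. Park's test, however, makes equal sense for a vector of step sizes. The best vector can be better than $\tau_0$ by a factor of order $N$, but it depends on the energy and the constraints. We ask whether backtracking can compete with this vector, and at what cost.

For linear problems, optimal scalings of subspaces were studied in [7], and algorithms for nearly optimal diagonal scalings were given in [9]. Multipreconditioning [3] optimizes all $N$ coefficients in each iteration by solving an additional global problem. In parallel coordinate descent, step size vectors are derived from known sparsity [5].

The closest work is the multidimensional backtracking of Kunstner, Portella, Schmidt and Harvey [11]. For smooth strongly convex functions of $N$ variables, it attains the contraction factor $1-1/(\sqrt{2N}\kappa_*)$, where $\kappa_*$ is the best diagonally scaled condition number. Its bound on the number of rejected trials is nearly linear in $N$. Online scaling [6] attains the complexity $O(\kappa_*\log(1/\varepsilon))$ asymptotically. These two results concern smooth problems and are not accelerated. Unlike ours, they do not assume that local solvers are available.

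Local solvers supply one decisive piece of information: each correction, taken alone, is safe. We use it to obtain the following bounds on the number of oracle calls needed for the accuracy $\varepsilon$. Logarithms are omitted, and $\kappa=R^2/\varepsilon$.

| Problem class | Best step sizes known | Step sizes unknown | Lower bound for the new term |
|---|---|---|---|
| General (1.1) | $M$ | $M+\sqrt{NM}$ (Theorem 3.3) | Theorem 5.2 |
| Smooth | $\sqrt\kappa$ | $\sqrt\kappa+(N\kappa)^{1/3}$ (Theorem 4.4) | Theorem 5.3 |

In each case the lower bound applies in the range where the new term dominates.

Several ingredients come from earlier work. The acceptance test is the vector form of Park's. The use of a failed test to produce a separating hyperplane, and the passage to its positive part, are from [11]. The multiplicative update and its analysis follow the pattern of Winnow [14]; see [2] for multiplicative updates of step sizes. The momentum step couples a descent method with an online learner, as in [1, 13], and uses normalized gradients, as in [12]. The learner uses a mixture potential of the type in [10] on each subspace; compare the coordinatewise reductions in [4]. The lower bounds use maxima of affine functions and their smoothing, as in [8, 15].

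Section 2 sets up the framework. Section 3 presents the backtracking strategy, and Section 4 adds momentum. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Additive Schwarz methods

Let $V_k$, $1\le k\le N$, be reflexive Banach spaces, and let $R_k^*\colon V_k\to V$ be bounded linear operators with $V=\sum_kR_k^*V_k$. Fix $u^{(0)}\in\operatorname{dom}E$, and put

$$\zeta_0=\zeta(u^{(0)}),\qquad K_0=\{u:\zeta(u)\le\zeta_0\}.$$

Inequalities between vectors are componentwise. For a nonnegative vector $t$, we write $|t|=\sum_kt_k$.

A *local solver* assigns to each $v\in\operatorname{dom}E$ a correction $w_k(v)\in V_k$ and a number $\delta_k(v)$ with

$$0\le\delta_k(v)\le E(v)-E(v+R_k^*w_k(v)).\tag{2.1}$$

Thus $\delta_k$ is the local energy decrease or a lower bound for it. For $t\in\mathbb R^N$, consider the test

$$E\Big(v+\sum_kt_kR_k^*w_k(v)\Big)\le E(v)-t\cdot\delta(v).\tag{2.2}$$

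When all $t_k$ are equal and $\delta_k$ is the exact decrease, this is the test of [18].

**Definition 2.1.** A vector $\tau\in[0,1]^N$ is *admissible* if (2.2) holds for all $v\in\operatorname{dom}E$ and all $0\le t\le\tau$.

A sufficient condition is the weighted strengthened convexity inequality

$$E\Big(v+\sum_k\tau_kR_k^*w_k\Big)-E(v)\le\sum_k\tau_k\big(E(v+R_k^*w_k)-E(v)\big)$$

for arbitrary $v$ and $w_k$ with finite energies on the right. Indeed, replacing some corrections by zero gives (2.2) at the vertices of the box $[0,\tau]$, and convexity gives the rest. In particular, $(\tau_0,\dots,\tau_0)$ is admissible under the assumptions of [16, 18].

**Definition 2.2.** Let $0<\varepsilon<\zeta_0$. An admissible $\tau$ *certifies the accuracy $\varepsilon$ in $M$ iterations* if there is a nondecreasing $\varphi\colon(\varepsilon,\zeta_0]\to(0,\infty)$ such that

$$\tau\cdot\delta(v)\ge\varphi(\zeta(v))\quad\text{whenever }\varepsilon<\zeta(v)\le\zeta_0,\qquad\int_\varepsilon^{\zeta_0}\frac{dr}{\varphi(r)}\le M.\tag{2.3}$$

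Consider the method with these fixed step sizes. While its error exceeds $\varepsilon$, each iteration lowers $\int_\varepsilon^{\zeta}dr/\varphi(r)$ by at least one. It therefore reaches the accuracy $\varepsilon$ within $\lceil M\rceil$ iterations.

The usual convergence estimates are certificates of this kind. As in [16, 18], let $w_k(v)$ minimize the local model

$$m_k(w;v)=\langle F'(v),R_k^*w\rangle+\omega d_k(w,v)+G_k(w,v)-G(v).$$

Suppose that $m_k(0;v)=0$ and that $E(v+R_k^*w)-E(v)\le m_k(w;v)$. The latter follows from the local stability assumption of those papers. Let $\delta_k(v)$ be either the model decrease or the true decrease. In both cases,

$$\delta_k(v)\ge-m_k(w;v)\quad\text{for all }w\in V_k.\tag{2.4}$$

**Assumption 2.3 (weighted stable decomposition).** Inequality (2.4) holds, and there are an admissible $\tau$ and constants $\theta\in(0,1]$, $\kappa>0$, $q>1$ with the following property. For $u,v\in K_0$ there are $w_k\in V_k$ such that $\sum_k\tau_kR_k^*w_k=\theta(u-v)$ and

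$$\sum_k\tau_k\omega d_k(w_k,v)\le\frac{\kappa\theta^q}{q}\|u-v\|^q,\qquad\sum_k\tau_k\big(G_k(w_k,v)-G(v)\big)\le\theta\big(G(u)-G(v)\big).$$

For $\tau_k=\theta=\tau_0$, this is the stable decomposition of [16, 18] with constant $C_0$, and $\kappa=\omega C_0^q/\tau_0^{q-1}$ is the additive Schwarz condition number.

We also fix $\nu\in[0,1]$ and $\Gamma>0$ such that

$$\|v-u^*\|^q\le\Gamma\zeta(v)^\nu,\qquad v\in K_0.\tag{2.5}$$

Since $K_0$ is bounded, $\nu=0$ is always possible. Sharpness of order $p\ge q$ gives $\nu=q/p$.

**Proposition 2.4.** *Under Assumption 2.3 and (2.5), we have $\tau\cdot\delta(v)\ge\varphi(\zeta(v))$ on $K_0$, where*

$$\varphi(r)=\Big(1-\frac1q\Big)\,r\,\min\bigg\{\theta,\Big(\frac{r^{1-\nu}}{\kappa\Gamma}\Big)^{\frac1{q-1}}\bigg\}.$$

*Proof.* For $a\in[0,\theta]$, apply Assumption 2.3 with $u=v+(a/\theta)(u^*-v)$. By (2.4), (2.5) and the convexity of $F$ and $G$,

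$$\tau\cdot\delta(v)\ge a\zeta(v)-\frac{\kappa\Gamma}{q}a^q\zeta(v)^\nu.$$

Take for $a$ the minimum that appears in $\varphi(\zeta(v))$. ∎

**Remark 2.5.** Let $E$ be a positive definite quadratic with exact local solvers, and let $P_k$ be the energy projections onto the subspaces. Then $\tau$ is admissible exactly when $\lambda_{\max}(\sum_k\tau_kP_k)\le1$. Competing with all admissible vectors thus means competing with the best rescaling of the Schwarz preconditioner.

For a simple model of uneven overlap, take $E(u)=\frac12\|u\|^2$ on $\mathbb R^2$. Let the first subspace be one coordinate axis, and let the other $N-1$ be copies of the second axis. The largest admissible common step size is $1/(N-1)$, whereas the admissible vector $(1,1,0,\dots,0)$ solves the problem in one iteration.

## 3. Subspace-wise backtracking

When (2.2) fails, we must decide which step sizes to reduce. The next lemma assigns a share $b_k$ of the failure to each subspace.

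**Lemma 3.1.** *Suppose that (2.2) fails at some $t\ge0$. Then there is $b\in[0,1]^N$ such that $b\cdot t\ge1$, and $b\cdot\tau\le1$ for every admissible $\tau$.*

*Proof.* The set $C\subset\mathbb R^N$ of vectors that pass the test at $v$ is closed and convex. By (2.1), it contains $0$ and every unit vector $e_k$. Choose $a$ with

$$a\cdot s<a\cdot t\quad\text{for all }s\in C.\tag{3.1}$$

Taking $s=0$ shows that $a\cdot t>0$. Put

$$b_k=\frac{\max\{a_k,0\}}{a\cdot t}.\tag{3.2}$$

Then $b\cdot t\ge1$, and taking $s=e_k$ gives $b_k\le1$. If $\tau$ is admissible, let $s_k=\tau_k$ when $a_k>0$ and $s_k=0$ otherwise. Then $s\in C$, so $b\cdot\tau=(a\cdot s)/(a\cdot t)\le1$. ∎

In the two standard situations, $a$ is explicit:

- If $\xi$ is a subgradient of $E$ at the trial point, take $a_k=\langle\xi,R_k^*w_k\rangle+\delta_k$.
- If the trial point violates an inequality $\langle\xi,u\rangle\le c$ that is valid on $\operatorname{dom}E$, take $a_k=\langle\xi,R_k^*w_k\rangle$.

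No local problem has to be solved again.

**Algorithm 1.** One Schwarz step, $(v^+,t)\leftarrow\mathrm{Step}(v,t)$, with parameter $\rho\in(0,1)$.

1. Compute $w_k=w_k(v)$ and $\delta_k=\delta_k(v)$ in parallel.
2. While (2.2) fails, compute $b$ by (3.2) and set $t_k\leftarrow\rho^{b_k}t_k$ for all $k$.
3. Let $l$ maximize $\delta_l$. Let $v^+$ be whichever of $v+\sum_kt_kR_k^*w_k$ and $v+R_l^*w_l$ has lower energy. Put $\Delta=E(v)-E(v^+)$.
4. Set $t_k\leftarrow\rho^{-\delta_k/\Delta}t_k$ for all $k$.

Here and below, $0/0=0$. By construction,

$$\Delta\ge t\cdot\delta\quad\text{in step 3},\qquad\Delta\ge\max_k\delta_k.\tag{3.3}$$

**Algorithm 2.** Additive Schwarz method with subspace-wise backtracking.

1. Set $t=(1/N,\dots,1/N)$.
2. For $n=0,1,\dots$, set $(u^{(n+1)},t)\leftarrow\mathrm{Step}(u^{(n)},t)$.

The following estimate is the basis of both upper bounds. It holds for an arbitrary sequence of base points, which will allow us to add momentum.

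**Lemma 3.2.** *Start from $t=(1/N,\dots,1/N)$ and call Algorithm 1 successively at any points $v^{(0)},\dots,v^{(n-1)}\in\operatorname{dom}E$. Let $\Delta_j$ be the resulting decreases. Then at most $n/\rho+1/(1-\rho)$ trials are rejected in total. Moreover, every admissible $\tau$ satisfies*

$$\sum_{j=0}^{n-1}\frac{\tau\cdot\delta(v^{(j)})}{\Delta_j}\le\frac n\rho+B_\tau,\qquad B_\tau:=\frac1{1-\rho}+\frac{|\tau|\ln N}{\ln(1/\rho)}.\tag{3.4}$$

*Proof.* For $x\in[0,1]$, convexity gives

$$\rho^x\le1-(1-\rho)x,\qquad\rho^{-x}\le1+\frac{1-\rho}{\rho}x.$$

By Lemma 3.1, each rejection lowers $|t|$ by at least $1-\rho$. Since $t$ stays positive, step 2 terminates. By (3.3), step 4 raises $|t|$ by at most $(1-\rho)/\rho$. If $J$ is the number of rejections and $\bar t$ is the final vector, it follows that

$$J+\frac{|\bar t|}{1-\rho}\le\frac n\rho+\frac1{1-\rho}.\tag{3.5}$$

This proves the first assertion.

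Let $\Sigma$ be the sum in (3.4), and put $\lambda=\ln(1/\rho)$. The quantity $\sum_k\tau_k\ln(Nt_k)$ starts at zero. Each rejection lowers it by $\lambda\,b\cdot\tau\le\lambda$, and the executions of step 4 raise it by $\lambda\Sigma$ in total. Hence

$$\lambda(\Sigma-J)\le\sum_k\tau_k\ln(N\bar t_k)\le|\tau|\ln N+|\bar t|.$$

Divide by $\lambda$, use $\lambda\ge1-\rho$, and apply (3.5). ∎

**Theorem 3.3.** *Suppose that an admissible $\tau$ certifies the accuracy $\varepsilon$ in $M$ iterations. Then Algorithm 2 satisfies $\zeta(u^{(n)})\le\varepsilon$ for all*

$$n\ge\frac M\rho+\sqrt{MB_\tau}.\tag{3.6}$$

*In particular, for $\rho=1/2$ it needs $O(1+M+\sqrt{MN\ln N})$ iterations and trials.*

*Proof.* Write $\zeta_j=\zeta(u^{(j)})$, and suppose that $\zeta_n>\varepsilon$. For $j<n$, (2.3) and (3.3) give $\Delta_j=\zeta_j-\zeta_{j+1}>0$. By the Cauchy–Schwarz inequality, Lemma 3.2 and the monotonicity of $\varphi$,

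$$n^2\le\sum_{j<n}\frac{\varphi(\zeta_j)}{\Delta_j}\;\sum_{j<n}\frac{\Delta_j}{\varphi(\zeta_j)}\le\Big(\frac n\rho+B_\tau\Big)\int_{\zeta_n}^{\zeta_0}\frac{dr}{\varphi(r)}.\tag{3.7}$$

The integral is less than $M$. Thus $n^2<nM/\rho+MB_\tau$, which contradicts (3.6). ∎

**Corollary 3.4.** *Suppose that Assumption 2.3 and (2.5) hold, and put $\bar n=n^2/(n/\rho+B_\tau)$ for $n\ge1$. Algorithm 2 satisfies the following.*

1. *If $\nu=1$, then*
$$\zeta(u^{(n)})\le\zeta_0\exp\Big(-\big(1-\tfrac1q\big)\min\big\{\theta,(\kappa\Gamma)^{-1/(q-1)}\big\}\,\bar n\Big).$$
2. *If $\nu<1$ and $\zeta_0^{1-\nu}\le\theta^{q-1}\kappa\Gamma$, then*
$$\zeta(u^{(n)})^{1-\nu}\le\kappa\Gamma\Big(\frac{q}{(1-\nu)\bar n}\Big)^{q-1}.$$

*Proof.* If $\zeta(u^{(n)})>0$, insert the function of Proposition 2.4 into (3.7) and integrate. ∎

Since $\bar n/n\to\rho$, the convergence orders of [16, 18] hold with the condition number of the best step size vector. The algorithm uses none of $\tau_0$, $\tau$, $\theta$, $\kappa$, $q$, $\nu$ and $\Gamma$.

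**Remark 3.5.** Park asked how to choose $\rho$ in his scalar rule. For the present rule, (3.6) makes the trade-off explicit. Let $A=1+|\tau|\ln N$, so that $B_\tau\le A/(1-\rho)$. If $M\ge8A$, the choice $1-\rho=(A/M)^{1/3}$ bounds the right-hand side of (3.6) by $M+3M^{2/3}A^{1/3}$. Asymptotically, not even a constant factor is lost in the number of iterations.

**Remark 3.6.** The proofs use step 3 only through (3.3). Further candidates for $v^+$, such as the step of [18], may therefore be included. If $\tau_0$ is known, each iteration then also achieves the decrease $\tau_0\sum_k\delta_k$, so the estimates that do not depend on $N$ are retained.

## 4. Acceleration by momentum

In this section we treat smooth problems.

**Assumption 4.1.** We have $G=0$, and each $V_k$ is a Hilbert space. The vector $g_k(v)\in V_k$ defined by $(g_k(v),w)=\langle F'(v),R_k^*w\rangle$ for $w\in V_k$ satisfies

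$$\delta_k(v)\ge\tfrac12\|g_k(v)\|^2.$$

The standard sufficient condition is local stability in the form

$$F(v+R_k^*w)\le F(v)+\langle F'(v),R_k^*w\rangle+\tfrac12\|w\|^2,\qquad v\in V,\ w\in V_k.\tag{4.1}$$

Under (4.1), one may use exact local solvers, or the *linear local solvers* $w_k=-g_k$ with $\delta_k=\frac12\|g_k\|^2$.

A step size vector defines the additive Schwarz norm

$$\|u\|_\tau^2=\inf\Big\{\sum_k\frac{\|x_k\|^2}{\tau_k}:u=\sum_kR_k^*x_k\Big\}\in[0,\infty],$$

where $x_k=0$ is required if $\tau_k=0$.

Classical momentum works in one fixed norm, whereas the vectors $t$ of Algorithm 1 need not converge. We therefore give each subspace its own momentum coefficient, computed from the history of its gradients. For $s$ in a Hilbert space and $Q\ge0$, define

$$\Phi(s,Q)=\int_{-1/2}^{1/2}\cosh(\eta\|s\|)\,e^{-\eta^2Q}\,d\eta.$$

Its gradient $\nabla\Phi$ with respect to $s$ is a scalar multiple of $s$, and $\Phi(0,0)=1$.

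**Algorithm 3.** Additive Schwarz method with subspace-wise backtracking and momentum.

Set $\rho=1/2$, $t=(1/N,\dots,1/N)$, $z^{(0)}=u^{(0)}$, $s_k=0\in V_k$ and $Q_k=0$. For $j=0,1,\dots$:

1. Put $\alpha_j=3/(j+3)$ and $v^{(j)}=(1-\alpha_j)u^{(j)}+\alpha_jz^{(j)}$.
2. Call $(v^+,t)\leftarrow\mathrm{Step}(v^{(j)},t)$, with decrease $\Delta_j$.
3. Let $u^{(j+1)}$ be whichever of $u^{(j)}$ and $v^+$ has lower energy. Put $D_j=F(u^{(j)})-F(u^{(j+1)})$.
4. For all $k$, put $h_k^{(j)}=-g_k(v^{(j)})/\sqrt{2(\Delta_j+D_j)}$, and update
$$s_k\leftarrow s_k+h_k^{(j)},\qquad Q_k\leftarrow Q_k+\|h_k^{(j)}\|^2.$$
5. With $\beta=\sqrt{\Delta_0}/N$, put
$$z^{(j+1)}=u^{(0)}+\beta\sum_kR_k^*\nabla\Phi(s_k,Q_k).$$

If $\Delta_j=0$, then $F'(v^{(j)})=0$, and we stop at the minimizer $u^{(j+1)}$. Otherwise, (3.3) and Assumption 4.1 give

$$\|h_k^{(j)}\|^2\le\delta_k(v^{(j)})/\Delta_j\le1.\tag{4.2}$$

With linear local solvers, Lemma 3.2 shows that $n$ iterations use $n$ rounds of local solves and at most $5n+2$ evaluations of $(F,F')$.

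We first record two properties of $\Phi$.

**Lemma 4.2.** *If $\|h\|\le1$, then*

$$\Phi(s+h,Q+\|h\|^2)\le\Phi(s,Q)+(\nabla\Phi(s,Q),h).\tag{4.3}$$

*If $n\ge1$, $L\ge1$, $\|s\|\le n$ and $Q\le n$, then*

$$\|s\|\le2\sqrt{LQ}+2L+8n^2e^{-L}\Phi(s,Q).\tag{4.4}$$

*Proof.* For $a\ge0$, $0\le b\le1/2$ and $|c|\le1$, we claim that

$$e^{-b^2}\cosh\sqrt{a^2+b^2+2abc}\le\cosh a+bc\sinh a.$$

The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$, as its power series shows. It therefore suffices to check $c=\pm1$. These cases follow by writing $\cosh(a\pm b)$ in exponentials and using $e^{x-x^2}\le1+x$ for $|x|\le1/2$.

Apply the claim with $a=|\eta|\|s\|$, $b=|\eta|\|h\|$ and $c=(s,h)/(\|s\|\|h\|)$. Multiplying by $e^{-\eta^2Q}$ and integrating gives (4.3).

For (4.4), put $\eta_0=\min\{1/2,\sqrt{L/Q}\}$, with $\eta_0=1/2$ if $Q=0$. Then $\eta_0\ge1/(2n)$. By symmetry, $\Phi=\int_{-1/2}^{1/2}e^{\eta\|s\|-\eta^2Q}\,d\eta$. Restricting this integral to $[\eta_0-1/(2n),\eta_0]$ yields

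$$4n\Phi\ge\exp(\eta_0\|s\|-\eta_0^2Q).$$

Since $\ln x\le L+e^{-L}x$, we obtain

$$\|s\|\le\eta_0Q+\frac L{\eta_0}+\frac{4ne^{-L}\Phi}{\eta_0}.$$

Finally, use $\eta_0Q\le\sqrt{LQ}$, $L/\eta_0\le2L+\sqrt{LQ}$ and $1/\eta_0\le2n$. ∎

The next lemma replaces the usual Lyapunov argument and involves no norm.

**Lemma 4.3.** *Let $r_j=\sqrt{\zeta(u^{(j)})}$, and suppose that $\Delta_j>0$ for $j<n$. Then*

$$2\Big(\frac{n+2}3\Big)^{3/2}r_n-r_0\le\sum_{j=0}^{n-1}\frac{\langle F'(v^{(j)}),z^{(j)}-u^*\rangle}{\sqrt{\Delta_j+D_j}}.\tag{4.5}$$

*Proof.* We omit the index $j$ where possible and put $\mu=\Delta+D$. We have

$$z-v=\frac{1-\alpha}{\alpha}(v-u^{(j)}),\qquad F(v)-F(u^{(j)})\ge\Delta-D=\mu-2D.$$

By convexity,

$$\langle F'(v),z-u^*\rangle\ge F(v)-F(u^*)+\frac{1-\alpha}\alpha\big(F(v)-F(u^{(j)})\big)\ge r_j^2+\frac{\mu-2D}\alpha.$$

Divide by $\sqrt\mu$, and use $D\le\mu$ and the arithmetic–geometric mean inequality. This shows that the $j$th summand in (4.5) is at least $2r_j/\sqrt\alpha-2\sqrt D/\alpha$.

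Since $D=r_j^2-r_{j+1}^2\le2r_j(r_j-r_{j+1})$, we also have

$$2\sqrt D\le\sqrt\alpha\,r_j+\frac{2(r_j-r_{j+1})}{\sqrt\alpha}.$$

The summand is therefore at least

$$2\alpha_j^{-3/2}\big(r_{j+1}-(1-\alpha_j/2)r_j\big).$$

For $j\ge1$, Bernoulli's inequality gives $(1-\alpha_j/2)\alpha_j^{-3/2}\le\alpha_{j-1}^{-3/2}$. Summing over $j$, with $\alpha_0=1$, proves the claim. ∎

**Theorem 4.4.** *Suppose that Assumption 4.1 holds. For every admissible $\tau$, every minimizer $u^*$ and every $n\ge1$, Algorithm 3 satisfies*

$$F(u^{(n)})-F(u^*)\le864\,\|u^{(0)}-u^*\|_\tau^2\Big(\frac L{n^2}+\frac{|\tau|L^2}{n^3}\Big),\qquad L=4\ln(2nN).$$

*Proof.* Take any decomposition $u^*-u^{(0)}=\sum_kR_k^*x_k$ with $R^2:=\sum_k\|x_k\|^2/\tau_k<\infty$. It suffices to prove the estimate with $R^2$ in place of the squared norm. The energies are nonincreasing, so we may assume that $\zeta_0>R^2/n^2>0$ and that $\Delta_j>0$ for $j<n$.

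We first bound $\beta$. Convexity and the Cauchy–Schwarz inequality give

$$\zeta_0\le-\sum_k(g_k(u^{(0)}),x_k)\le R\sqrt{2\,\tau\cdot\delta(u^{(0)})}.$$

The number $\tau\cdot\delta(u^{(0)})$ is at most $\zeta_0$ by admissibility, and at most $N\Delta_0$ by (3.3). Hence

$$N\beta\le r_0\le\sqrt2R,\qquad\beta\ge\frac R{\sqrt2\,n^2N^{3/2}}\ge8n^2e^{-L}R.\tag{4.6}$$

Let $s_k^{(j)}$ and $Q_k^{(j)}$ be the values at the start of iteration $j$, and write $s_k$ and $Q_k$ for the values after $n$ iterations. The right-hand side of (4.5) equals $\sqrt2\,W$, where

$$W=\sum_k\sum_{j<n}\big(h_k^{(j)},\,x_k-\beta\nabla\Phi(s_k^{(j)},Q_k^{(j)})\big).$$

By (4.2) and (4.3),

$$W\le N\beta+\sum_k\big(\|x_k\|\|s_k\|-\beta\Phi(s_k,Q_k)\big).$$

By (4.2), we may apply (4.4) to each $s_k$. Since $\|x_k\|\le R$, (4.6) shows that the terms containing $\Phi$ have a nonpositive sum. Thus

$$W\le N\beta+2\sum_k\|x_k\|\big(\sqrt{LQ_k}+L\big)\le N\beta+2R\Big(L\sum_k\tau_kQ_k\Big)^{1/2}+2RL\sqrt{|\tau|}.$$

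Backtracking controls the remaining sum. By (4.2) and Lemma 3.2,

$$\sum_k\tau_kQ_k\le2n+2+|\tau|\log_2N\le4n+|\tau|L.$$

Combining these estimates with (4.5), (4.6) and $nL\ge4\ln2$, we get

$$2(n/3)^{3/2}r_n\le(2+\sqrt2)R+4\sqrt2R\big(\sqrt{nL}+L\sqrt{|\tau|}\big)\le8R\big(\sqrt{nL}+L\sqrt{|\tau|}\big).$$

Squaring completes the proof. ∎

**Corollary 4.5.** *Suppose in addition that, for some admissible $\tau$ and some $\kappa\ge1$, each $v\in K_0$ has a minimizer $u^*$ with $\|v-u^*\|_\tau^2\le\kappa\zeta(v)$. Put $\ell=\ln(2\kappa N)$. For a sufficiently large absolute constant $C$, restarting Algorithm 3 every*

$$\Big\lceil C\big(\sqrt{\kappa\ell}+(\kappa N\ell^2)^{1/3}\big)\Big\rceil$$

*iterations halves the error in each run.*

*Proof.* Each run starts in $K_0$. Apply Theorem 4.4 with $|\tau|\le N$ and $L=O(\ell+\ln C)$. ∎

## 5. Lower bounds

A *method* in this section makes $n$ adaptive oracle calls and then outputs a point. It may be randomized and may do unlimited computation between calls. Both lower bounds come from the following game.

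Let $m=1100n$. Mark each pair $(j,i)\in\{1,\dots,m\}^2$ independently with probability $1/(16m)$. Let $\vartheta_j$ be the smallest $i/m$ for which $(j,i)$ is marked, with $\vartheta_j=\infty$ if there is none. Put $S=\{j:\vartheta_j=\infty\}$. For $y\in\mathbb R^m$, define

$$h(y)=\max\Big\{0,\max_j(y_j-\vartheta_j)\Big\},\qquad\sigma(y)=\frac1m\sum_j\min\{1,(y_j-h(y))_+\}.$$

A query $y$ is answered by the list

$$\mathcal A(y)=\{(j,\vartheta_j):y_j-\vartheta_j>h(y)-1/m\}.$$

The thresholds $\vartheta_j$ act as hidden obstacles, and $\sigma$ measures the progress made without crossing them.

**Lemma 5.1.** *For every randomized strategy with $n$ queries, there is a marking with $\#S\ge3m/4$ for which the output $y$ satisfies $\sigma(y)\le1/8$ with probability at least $1/2$.*

*Proof.* Treat the output as one more query, and uncover the pairs only when needed. Given a query $y$, call $y_j-i/m$ the value of $(j,i)$.

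First go through the pairs of positive value in nonincreasing order, uncovering them if necessary, and stop at the first marked pair. This determines $h(y)$. Given the past, the covered pairs are still marked independently with probability $1/(16m)$. So this stage uncovers at most $16m$ new pairs in expectation.

Next uncover the pairs with value in $(h(y)-1/m,\,h(y)]$. There is at most one for each $j$. All pairs with value above $h(y)-1/m$ are now uncovered, and they determine $\mathcal A(y)$. Row $j$ contains at least $m\min\{1,(y_j-h(y))_+\}$ such pairs.

For the output $y$, it follows that $m^2\,\mathbb E\sigma(y)\le17m(n+1)$, so $\mathbb E\sigma(y)\le1/32$. Also, $\mathbb E(m-\#S)\le m/16$. By Markov's inequality, the events $\sigma(y)\le1/8$ and $\#S\ge3m/4$ hold together with probability at least $1/2$. Averaging over the markings gives the claim. ∎

In both constructions below, $V=\mathbb R^{N'}$ with $N'\le N$, and $u^{(0)}=0$. The subspaces are the coordinate axes, together with $N-N'$ trivial subspaces. The coordinates are divided into $m$ cells of equal size, and $y_j(x)$ is the mean of $x$ over cell $j$. A coordinate is *free* if its cell belongs to $S$.

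### 5.1. Constrained problems

Let $F$ be a known linear functional, and let $G$ be the indicator function of an unknown polytope. At a feasible point $v$, the *local oracle* reveals the entire restriction of $E$ to each $v+R_k^*V_k$, so that any local solver can be run. At an infeasible point, it returns one violated inequality. With $\rho=1/2$, Algorithm 2 makes at most $4n+2$ such calls in $n$ iterations.

**Theorem 5.2.** *Let $4\le M\le N$ and $1\le n\le\sqrt{NM}/4400$. For every method with $n$ calls, there are a problem of this form with $N$ subspaces and a local oracle for it such that:*

1. *with exact local solvers, some admissible $\tau$ certifies the accuracy $1/2$ in $M$ iterations;*
2. *the output of the method has error greater than $1/2$ with probability at least $1/2$.*

*Proof.* Put $\gamma=4/M$, $c=\lceil\gamma m\rceil$ and $N'=2mc$. Since $m\le\sqrt{NM}/4\le N/4$, we have $N'\le2m+8m^2/M\le N$. Divide each cell into $c$ pairs $\{k,k'\}$. Set $F(x)=-\frac1{N'}\sum_kx_k$, and take the polytope

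$$\{x\in[0,1]^{N'}:\ |x_k-x_{k'}|\le\gamma\text{ for all pairs},\ \ y_j(x)\le\vartheta_j\text{ for all }j\}.$$

*One game query simulates one oracle call.* The list $\mathcal A(y(v))$ decides whether $v$ violates a threshold, and if so it contains a most violated one. The other inequalities are known.

If $v$ is feasible, then $h(y(v))=0$. A move in one coordinate that respects the pair constraint has length at most $2\gamma$. It therefore changes a cell mean by at most $\gamma/c\le1/m$. Hence only the thresholds in $\mathcal A(y(v))$ affect the local problems.

The method thus defines a strategy for the game. Fix the marking given by Lemma 5.1. The indicator vector of the free coordinates is feasible, so $3/4\le\zeta_0\le1$.

*Proof of (2).* An infeasible output has infinite error. A feasible output $x$ has $E(x)=-\sigma(y(x))$. If $\sigma(y(x))\le1/8$, its error is at least $5/8$.

*Proof of (1).* Let $\tau_k=1/2$ on free coordinates and $\tau_k=0$ elsewhere. For $0\le t\le\tau$, the trial point moves each free pair to a convex combination of three feasible positions. Since $F$ is linear, (2.2) holds with equality. So $\tau$ is admissible.

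The exact solver moves a free coordinate $x_k$ to $\min\{1,x_{k'}+\gamma\}$. Consequently,

$$N'(\delta_k+\delta_{k'})=\min\{1-x_k,\gamma\}+\min\{1-x_{k'},\gamma\}\ge\gamma(2-x_k-x_{k'}).$$

For feasible $x$, we have

$$\zeta(x)\le1+E(x)\le\frac14+\frac1{N'}\sum_{k\text{ free}}(1-x_k).$$

Thus $\zeta(x)>1/2$ implies $\tau\cdot\delta(x)\ge\gamma/8$. The constant function $\varphi=\gamma/8$ satisfies (2.3), since its integral there is at most $4/\gamma=M$. ∎

For $4\le M\le N$, Theorem 3.3 is therefore optimal up to a factor $O(\sqrt{\ln N})$.

### 5.2. Smooth problems

A *first-order method* knows the subspaces and their norms, and each call returns $(F(v),F'(v))$. Algorithm 3 with linear local solvers is such a method.

**Theorem 5.3.** *There is an absolute constant $c_0>0$ with the following property. Let $R>0$ and $1\le n\le N/1100$. For every first-order method with $n$ calls, there is a problem with $G=0$ and $N$ subspaces that satisfies (4.1) and such that:*

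1. *$\|u^{(0)}-u^*\|_\tau\le R$ for some minimizer $u^*$ and some $\tau$ that is admissible for the linear local solvers;*
2. *with probability at least $1/2$, the output $x$ satisfies*
$$F(x)-F(u^*)\ge c_0R^2\min\{1,N/n^3\}.$$

*Proof.* Use cells of size $c=\min\{\lfloor N/m\rfloor,m^2\}$, so that $N'=mc$. Smooth the function $h$ by

$$H(y)=\max\Big\{\sum_{j\notin S}\Big(\pi_j(y_j-\vartheta_j)-\frac{\pi_j^2}{2m}\Big):\ \pi\ge0,\ \sum_{j\notin S}\pi_j\le1\Big\}.$$

Then $H$ is convex and nonnegative, $h-\frac1{2m}\le H\le h$, and $\nabla H$ is $m$-Lipschitz in the Euclidean norm. Let $\chi(r)=\int_0^r\min\{1,a_+\}\,da$, and define

$$f(x)=\frac1{2N'}\sum_k(x_k-1)^2+H(y(x)),\qquad F(x)=\chi\big(f(x)-\tfrac18\big).$$

The function $F$ is convex, continuously differentiable, coercive and nonnegative. Give each axis the norm $\|w\|^2=8mw^2/c^2$, which does not depend on the marking.

*One game query simulates one oracle call.* The maximizer in the definition of $H$ is $\pi_j=m(y_j-\vartheta_j-\lambda)_+$ for a multiplier $\lambda\ge0$. Since $\pi_j\le1$, we have $\lambda\ge h(y)-1/m$. So $\pi$ is supported on the indices listed in $\mathcal A(y)$. Maximizing over those indices alone gives $H(y)$ and $\nabla H(y)=\pi$, and hence $F$ and $F'$. Fix the marking given by Lemma 5.1.

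*Local stability and admissibility.* Along a line with direction $d$, the derivative of $f$ is Lipschitz with constant

$$\Lambda_d=\frac{\|d\|_2^2}{N'}+m\sum_{j\notin S}y_j(d)^2.$$

Since $f\ge0$, we have $(f')^2\le2\Lambda_df$ on this line. The function $\chi'$ takes values in $[0,1]$, is $1$-Lipschitz, and is constant on $[1,\infty)$. Almost everywhere on the line, therefore,

$$F''\le\Lambda_d+2\Lambda_d\cdot\tfrac98\le4\Lambda_d.$$

For a unit coordinate vector, $\Lambda_d\le1/(mc)+m/c^2\le2m/c^2$. This proves (4.1).

If $d$ is supported on the free coordinates, then $4\Lambda_d\le\sum_k\|d_k\|^2$ in the local norms. Let $\tau$ be the indicator vector of the free coordinates. For $0\le t\le\tau$,

$$F\Big(v-\sum_kt_kR_k^*g_k\Big)\le F(v)-\sum_k\Big(t_k-\frac{t_k^2}2\Big)\|g_k\|^2\le F(v)-t\cdot\delta(v).$$

Hence $\tau$ is admissible.

*A nearby minimizer.* Let $u^*$ equal one on the free coordinates and zero elsewhere. Then $H(y(u^*))=0$ and $f(u^*)\le1/8$. So $F(u^*)=0$, and $u^*$ is a minimizer. Moreover,

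$$\|u^*\|_\tau^2\le\frac{8m^2}c\le16\max\{1,m^3/N\}=:\bar R^2.$$

*The error of the output.* Write $y=y(x)$. For each $j$,

$$\tfrac12(y_j-1)^2+h(y)\ge\tfrac12-\min\{1,(y_j-h(y))_+\}.$$

This is trivial if the minimum equals one, and otherwise it follows from $\frac12(y_j-1)^2\ge\frac12-y_j$. Applying Jensen's inequality in each cell and averaging over $j$, we obtain

$$f(x)\ge\frac12-\frac1{2m}-\sigma(y).$$

With probability at least $1/2$, the right-hand side is at least $1/4$, and then $F(x)\ge1/128$.

Finally, multiply $F$ and the squared local norms by $R^2/\bar R^2$. This preserves (4.1) and admissibility, and proves the theorem with $c_0=1/(2048\cdot1100^3)$. ∎

The classical lower bound of order $R^2/n^2$ for deterministic methods [15] already holds with one subspace of large dimension. For $n>N/1100$, it dominates $R^2N/n^3$ up to a constant. Combine it with Theorems 4.4 and 5.3 and the bound $\zeta_0\le2R^2$ from (4.6). For problems that satisfy (4.1) and have $\|u^{(0)}-u^*\|_\tau\le R$ for some unknown admissible $\tau$, the minimax error of deterministic first-order methods after $n$ calls is then

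$$R^2\min\Big\{1,\ \frac1{n^2}+\frac N{n^3}\Big\},$$

up to a factor $O(\ln^2(2nN))$.

## 6. Conclusion

The local energy decreases in Park's test, together with one separating vector per rejected trial, suffice to adapt all $N$ step sizes at once. For general convex problems, the additional cost is of order $\sqrt{NM}$. For smooth problems with momentum, it is of order $(NR^2/\varepsilon)^{1/3}$. Both orders are optimal up to logarithms in the oracle models of Section 5.

Some questions remain open. The accelerated estimate is proved only for $G=0$. Theorem 5.3 does not cover exact nonlinear local solvers, and it does not show that Corollary 4.5 is optimal for strongly convex energies. It is also unknown whether the logarithmic factors are necessary.
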